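# When is a conclique-based Gibbs sampler the fastest? Two classes of Markov random fields with positive dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal conclique cover minimizes the number of parallel steps in one iteration of a Gibbs sampler. We ask whether it also minimizes the total number of single-site updates needed for convergence, among all update sequences chosen independently of the state of the chain. We answer this for two classes of models with positive dependence. For Gaussian fields built from a regular system of cliques of size $q$, we give an explicit limit on the convergence rate of every update sequence. The limit is attained if and only if the sites can be covered by $q$ concliques. For the subcritical triad network model on $V$ vertices, every minimal cover gives cutoff after $(\log V)/\theta_*$ iterations, with $\theta_*$ explicit, and no update sequence is faster to leading order. A fixed ordering of the edges matches this time if and only if a simple statistic of the ordering tends to zero.

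## 1 Introduction

A *conclique* in a Markov random field (MRF) is a set of sites no two of which are neighbors. Kaplan, Kaiser, Lahiri, and Nordman (2020) (hereafter [KKLN]) simulate from an MRF by partitioning the sites into concliques and updating one conclique at a time. They prefer covers with few concliques because these shorten each iteration of their conclique-based Gibbs sampler (CGS). In their experiments, its mixing per iteration resembles that of a standard single-site sampler.

The CGS is itself one particular sequence of single-site updates, and there are many others. A sampler could revisit some sites often, work on one region for a while, or follow no periodic pattern at all. It is natural to ask how much convergence speed is given up by insisting on the sequence that is most convenient to compute.

For two families of models that include the network example of [KKLN] and the periodic version of their Gaussian example, we identify when nothing is given up. The first family consists of positively dependent Gaussian fields whose neighborhoods are regular unions of $q$-cliques. If a cover by $q$ concliques exists, its CGS has the best rate of any state-independent update sequence. If none exists, no sequence reaches that rate. The number of concliques therefore affects convergence even on a serial computer. The second family is the triad network model, with nonnegative interactions, in its subcritical regime. There we show that every minimal cover is asymptotically optimal, and we determine which other edge orderings are. Both answers come from one potential function, which no update can decrease by more than a fixed amount.

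Section 2 sets out the models and schedules. Section 3 treats Gaussian fields, Section 4 treats networks, and Section 5 has concluding remarks. The proofs are in the Appendices.

### 1.1 Other work on update order

Updating by color classes is also known as chromatic Gibbs sampling (Gonzalez et al. 2011). For Gaussian targets, the convergence rate of a fixed scan is that of the associated Gauss–Seidel iteration (Roberts and Sahu 1997). The closest predecessor of Section 3 is Varga (1959). He showed that consistent orderings, such as the checkerboard, are the best fixed orderings for symmetric nonnegative Jacobi matrices with a bipartite pattern. Restricted to $q=2$ and to fixed scans of a bipartite graph, our comparison of rates is his, and he needs no regularity. We allow any $q$ and arbitrary update sequences, with a bound that holds after every update. Mitliagkas and Mackey (2017) optimize schedules numerically, using a recursion like (2) below as an upper bound on the error.

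Some restriction on the model is necessary. Update order can change mixing times by polynomial factors (He et al. 2016; Gaitonde and Mossel 2024), and a two-conclique scan can be much slower than random updating (Guo, Kara, and Zhang 2018). For monotone systems, Peres and Winkler (2013) give comparisons that lose constant or larger factors.

For exponential random graphs, Bhamidi, Bresler, and Sly (2011) proved that random updating mixes in $\Theta(V^2\log V)$ steps in the subcritical regime. Our burn-in argument adapts theirs. Blanca and Rafid (2026) proved cutoff for the systematic scan of the mean-field Potts model, where all fixed orders are equivalent by symmetry. The equation defining $\theta_*$ appears in their work, as does the use of relative entropy in a final sweep. We are not aware of an earlier cutoff theorem for the triad model.

## 2 MRF models and update schedules

### 2.1 Clique systems

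A *regular clique system of order* $q\ge2$ on sites $1,\dots,n$ is a family of $q$-element sets $B$, called blocks, with weights $w_B>0$ such that $\sum_{B\ni i}w_B=1$ for every $i$. Sites are neighbors if they share a block, and we assume the neighbor graph is connected. Put
$$
(Wy)_i=\sum_{B\ni i}\frac{w_B}{q-1}\sum_{j\in B\setminus\{i\}}y_j. \tag{1}
$$
The matrix $W$ is symmetric and stochastic, with zero diagonal. Every conclique cover has at least $q$ members, and we call one with exactly $q$ a *$q$-cover*. Three examples follow.

- **Four-nearest neighbors on a torus.** The blocks are neighboring pairs, $q=2$ and $w_B=1/4$. For even side lengths, the checkerboard is a $2$-cover.
- **Eight-nearest neighbors on a torus, with diagonals at half weight.** The blocks are $2\times2$ squares, $q=4$ and $w_B=1/4$. A $4$-cover exists for even side lengths.
- **Incidence neighborhoods.** The sites are the $n=\binom V2$ edges of a complete graph, and a block consists of the edges at one vertex. Here $q=V-1$, $w_B=1/2$, and concliques are matchings. Minimal covers have $V-1$ members for even $V$ and $V$ members for odd $V$.

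### 2.2 Schedules

A *schedule* is any sequence $\sigma=(i_1,i_2,\dots)$ of sites. At time $t$, site $i_t$ is drawn from its full conditional distribution. A *random schedule* is chosen independently of the initial state and of these draws. A *scan* repeats one permutation of the sites, and each repetition is a *sweep*. Since updates within a conclique commute, the CGS is a scan.

For $0<a<1$, a schedule determines a linear recursion
$$
z(0)=\mathbf 1,\qquad z_{i_t}(t)=a\,(Wz(t-1))_{i_t},\qquad z_j(t)=z_j(t-1)\quad(j\ne i_t). \tag{2}
$$
Write $\bar z(t)=n^{-1}\sum_iz_i(t)$. Define $\theta=\theta_q(a)$ by
$$
aF_q(\theta)=1,\qquad F_q(x)=\frac1{q-1}\sum_{j=1}^{q-1}e^{xj/q}. \tag{3}
$$
For $x\ge0$ we have $1/2\le(\log F_q)'(x)\le1$. Hence $\log(1/a)\le\theta\le2\log(1/a)$.

## 3 Conclique-based sampling of Gaussian fields

### 3.1 A bound for all schedules

On a regular clique system, consider the conditional specification
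$$
Y_i\mid\{Y_j:j\ne i\}\sim N\big(a(WY)_i,\,1\big),\qquad 0<a<1, \tag{4}
$$
with joint law $\pi=N(0,(I-aW)^{-1})$. The vector $z(t)$ is the mean of the sampler started at $\mathbf 1$. Below, $d_{TV}$ is the total variation distance between the law of the sampler and $\pi$.

**Theorem 1.** *Consider model (4).*

*(a) For every schedule, deterministic or random, and every $N\ge0$,*
$$
\bar z(N)\ge e^{-\theta N/n}.
$$
*After $N$ updates from $\mathbf 1$, the sampler has $d_{TV}\ge1-8e^{2\theta N/n}/\{(1-a)n\}$.*

*(b) The CGS for any $q$-cover has $\max_iz_i(mn)\le e^{-\theta(m-1)}$. After $m\ge1$ sweeps from any point of $[-1,1]^n$, it has*
$$
d_{TV}\le\sqrt{\frac n{2(1-a)}}\;e^{-\theta(m-2)}.
$$

For fixed $a$ and the worst start in $[-1,1]^n$, such a CGS therefore has cutoff at $(\log n)/(2\theta)$ sweeps. No schedule saves more than $O(n)$ updates.

In the four-nearest neighbor model with dependence parameter $\eta$, we have $a=4\eta$ and $\theta=2\log(1/a)$. The value $\eta=0.2$ used in [KKLN] gives $\theta\approx0.446$. For comparison, uniformly random updating has $E\bar z(N)=\{1-(1-a)/n\}^N$, a rate near $0.2$.

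### 3.2 When the bound is attained

Define the *rate* of a schedule as $R(\sigma)=\limsup_{t\to\infty}-(n/t)\log\bar z(t)$. For a scan, $e^{-R(\sigma)}$ is the spectral radius of its Gauss–Seidel matrix. By Theorem 1, $R(\sigma)\le\theta$, with equality for the CGS of a $q$-cover.

**Theorem 2.** *Consider model (4).*

*(a) If there is no $q$-cover, then $\sup_\sigma R(\sigma)<\theta$, where the supremum is over all schedules.*

*(b) A scan has rate $\theta$ if and only if there are integers $h_1,\dots,h_n$ that take $q$ consecutive values on each block, increasing in the order of the scan.*

The classes of $h_i$ modulo $q$ form a $q$-cover. Condition (b) extends the classical notion of a consistent ordering.

One consequence is that optimizing the scan is NP-hard, even for these models. Take as sites the edges of a connected cubic graph, with one block of weight $1/2$ at each vertex, and let $a=1/3$. Then $q=3$ and $e^{-\theta}=1/8$. Some scan has spectral radius at most $1/8$ exactly when the graph is 3-edge-colorable, which is NP-complete to decide (Holyer 1981).

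## 4 Conclique-based sampling of networks

### 4.1 The triad model

Let the sites be the edges $e=uv$ on $V$ vertices, with incidence neighborhoods, so that $q=V-1$. In the scaling of [KKLN], the triad model of Frank and Strauss (1986) is the law $\pi$ on $\{0,1\}^n$ whose conditional edge probabilities satisfy
$$
\operatorname{logit}p_e(y)=b+\eta_1(Wy)_e+\eta_2(Ty)_e,\qquad (Ty)_{uv}=\frac1{V-2}\sum_{w\ne u,v}y_{uw}y_{vw}. \tag{5}
$$
Let $\varphi(p)=\operatorname{logit}^{-1}(b+\eta_1p+\eta_2p^2)$. We fix the parameters and assume the following.

**Condition (S).** The parameters $\eta_1,\eta_2$ are nonnegative and not both zero. The map $\varphi$ has a unique fixed point $\kappa\in[0,1]$, and $a:=\varphi'(\kappa)=\kappa(1-\kappa)(\eta_1+2\eta_2\kappa)<1$.

This is the subcritical regime of Bhamidi, Bresler, and Sly (2011). Let $\theta_*$ be the positive root of
$$
a(e^{\theta_*}-1)=\theta_*.
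$$
The example simulated in [KKLN] has $\kappa=0.2$ and $\eta_1=\eta_2=0.5$. It satisfies (S), with $a=0.112$ and $\theta_*\approx3.46$.

Given a scan, let $r_u(e)\in\{1,\dots,q\}$ be the rank of $e$ among the edges at $u$. Put
$$
L(u,v)=\frac{r_u(uv)-r_v(uv)}q,\qquad \Gamma(u,v,w)=|L(u,v)+L(v,w)+L(w,u)|.
$$
Thus $L(u,v)$ measures how far $u$ is ahead of $v$ when their common edge is updated. The *defect* $\Delta\in[0,3]$ of the scan is the average of $\Gamma$ over all triples of distinct vertices.

**Theorem 3.** *Under (S), there are constants $c,C>0$, depending only on $(b,\eta_1,\eta_2)$, for which the following hold as $V\to\infty$, uniformly over schedules and scans.*

*(a) Started from the complete graph, every deterministic or random schedule has $d_{TV}\to1$ after*
$$
N\le n\big(\theta_*^{-1}\log V-C\log\log V\big)
$$
*updates.*

*(b) Started from the complete graph, a scan with defect $\Delta$ has $d_{TV}\to1$ after*
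$$
m\le(\theta_*^{-1}+c\Delta^2)\log V-C\log\log V
$$
*sweeps.*

*(c) Uniformly over initial graphs, a scan with defect $\Delta$ has $d_{TV}\to0$ after*
$$
m\ge(\theta_*^{-1}+C\Delta)\log V+C\log\log V
$$
*sweeps.*

In particular, a sequence of scans has the optimal mixing time, $(1+o(1))\theta_*^{-1}\log V$ sweeps, if and only if $\Delta\to0$.

### 4.2 Illustrations

**Minimal covers.** In a cover with $Q$ concliques, an edge of the $k$th conclique has both of its ranks in $[k-(Q-q),k]$. Hence $\Delta\le3(Q-q)/q$. Every minimal cover, with its concliques in any fixed order, therefore has cutoff at $\theta_*^{-1}\log V$ sweeps, with window $O(\log\log V)$.

A conclique has at most $V/2$ edges. Part (a) thus shows that the resulting $(1+o(1))\theta_*^{-1}V\log V$ parallel steps are also optimal among all state-independent sequences of concliques, including overlapping ones.

**The lexicographic scan.** For $u<v$ we have $r_u(uv)=v-1$ and $r_v(uv)=u$, so $\Delta=1/q$. This standard single-site scan needs the same number of sweeps as the CGS, up to $O(\log\log V)$.

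**A slower cover.** Let $V=4k$ and split the vertices into equal halves $A,A'$. Partition the crossing edges into $2k$ perfect matchings, and the edges inside each half into $2k-1$ matchings. Update $k$ crossing matchings, then those inside $A$, then the other $k$ crossing matchings, and finally those inside $A'$.

For $u\in A$ and $v\in A'$, we have $L(u,v)=(2k-1)/q$ if $uv$ is a late crossing edge. On all other edges $L$ vanishes. There are $4k^3$ triples with exactly one late crossing edge, and all other triples have $\Gamma=0$. Hence $\Delta\to3/16$. This cover has fewer than $3V/2$ concliques, yet its mixing time in sweeps exceeds the optimum by a factor bounded away from one.

## 5 Concluding remarks

For the triad model under (S), and for the Gaussian fields (4) that have a $q$-cover, a minimal conclique cover is asymptotically optimal in both serial and parallel cost. The proofs use positive dependence and regularity. They do not treat negative dependence, lattices with free boundaries, or autologistic lattice models. Theorem 3 is asymptotic, and its constants are not intended as burn-in recommendations. For scans with $\Delta$ bounded away from zero, it bounds the leading constant without identifying it.

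## Appendix A: Proofs of Theorems 1 and 2

### A.1 A potential function

The vector $\mathbf 1$ lies in the cone $\mathcal K=\{z>0:z\ge aWz\}$. An update (2) from a point of $\mathcal K$ increases no coordinate, and it gives equality in the constraint at the updated site. So it stays in $\mathcal K$, and $z(t)$ is nonincreasing.

Set $\beta=a/(q-1)$, $\omega=e^{\theta/q}$ and $\gamma=\sum_{j=0}^{q-1}\omega^{-j}<q$. Equation (3) gives
$$
1+\frac1\beta=\sum_{j=0}^{q-1}\omega^j,\qquad \frac{1+\beta e^\theta}{1+\beta}=\omega,\qquad \gamma=\frac{1+\beta e^\theta}{\beta e^\theta}. \tag{6}
$$
With $S_B=\sum_{i\in B}z_i$, define
$$
\Psi(z)=\sum_i\log z_i-\gamma\sum_Bw_B\log(S_B/q).
$$
The *slack* of an update $z\to z'$ is $s=\Psi(z')-\Psi(z)+\theta(1-\gamma/q)$. It is unchanged when $z$ is multiplied by a constant. If the update is at site $i$, write
$$
x=z_i/z_i'\ge1,\qquad \rho_B=\beta(S_B-z_i)/z_i'\quad(B\ni i).
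$$

**Lemma 1.** *Every update from $\mathcal K$ has $s\ge0$. If $s=0$, then $x=e^\theta$ and $\rho_B=1$ for all $B\ni i$.*

*Proof.* By (1) and (2), $\sum_{B\ni i}w_B\rho_B=1$. Put
$$
\psi_x(\rho)=\log\frac{\beta x+\rho}{\beta+\rho},\qquad g(x)=-\log x+\gamma\psi_x(1).
$$
The update lowers $\log S_B$ by $\psi_x(\rho_B)$ for each $B\ni i$. By (6), $g(e^\theta)=-\theta(1-\gamma/q)$. Therefore
$$
s=\{g(x)-g(e^\theta)\}+\gamma\Big\{\sum_{B\ni i}w_B\psi_x(\rho_B)-\psi_x(1)\Big\}. \tag{7}
$$
The derivative of $g$ with respect to $\log x$ is $-1+\gamma\beta x/(1+\beta x)$. It is strictly increasing and, by (6), vanishes at $x=e^\theta$. So the first term is nonnegative and vanishes only there.

Also $\psi_x''(\rho)=(\beta+\rho)^{-2}-(\beta x+\rho)^{-2}\ge0$, with strict inequality if $x>1$. By Jensen's inequality the second term is nonnegative. For $x=e^\theta$ it vanishes only if every $\rho_B$ equals $1$. ∎

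Let $s_t$ be the slack of update $t$. We have $\Psi(\mathbf 1)=0$, $\sum_Bw_B=n/q$ and $\sum_Bw_BS_B=n\bar z$. Applying Jensen's inequality within each block, and then across blocks, gives
$$
\sum_{t\le N}s_t-N\theta\Big(1-\frac\gamma q\Big)=\Psi(z(N))\le(q-\gamma)\sum_Bw_B\log\frac{S_B(N)}q\le n\Big(1-\frac\gamma q\Big)\log\bar z(N). \tag{8}
$$
Since $0<1-\gamma/q<1$, it follows that
$$
\log\bar z(N)\ge-\frac{\theta N}n+\frac1n\sum_{t\le N}s_t. \tag{9}
$$

### A.2 Proof of Theorem 1

(a) The first claim follows from (9). For a fixed schedule, $Y(N)$ is a linear function of $Y(0)$ plus independent noise. Comparison with a stationary start shows that, from $\mathbf 1$, the variance of $\sum_iY_i(N)$ is at most its stationary value $n/(1-a)$.

Consider the event $\sum_iY_i\ge\frac n2e^{-\theta N/n}$. By Chebyshev's inequality, it fails under the sampler with probability at most $4e^{2\theta N/n}/\{(1-a)n\}$, and it holds under $\pi$ with at most the same probability. The event does not depend on the schedule, so the bound extends to random schedules.

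(b) Suppose a scan has integers $h_i$ as in Theorem 2(b), and run (2) from the vector $(\omega^{-h_i})$. We claim that each update of the sweep multiplies its coordinate by $\omega^{-q}$. If this holds before site $i$, then the other values in any block containing $i$ are $\omega^{-h_i-j}$, $j=1,\dots,q-1$. By (3), the new value is $\beta\sum_j\omega^{-h_i-j}=\omega^{-h_i-q}$, as claimed. So $(\omega^{-h_i})$ is a positive eigenvector of the sweep, with eigenvalue $e^{-\theta}$.

For a $q$-cover, let $h_i\in\{0,\dots,q-1\}$ index the conclique of $i$. Since $1\le\omega^{q-1-h_i}\le e^\theta$, we obtain $z_i(mn)\le e^{-\theta(m-1)}$.

Now run the sampler from $y\in[-1,1]^n$ and from $\pi$, with the same noise, for $m-1$ sweeps. The difference $\zeta$ of the two states is the initial difference multiplied by a nonnegative matrix with row sums at most $e^{-\theta(m-2)}$. Each coordinate of the initial difference has second moment at most $2/(1-a)$. Hence
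$$
E\|\zeta\|_2^2\le\frac{2n}{1-a}\,e^{-2\theta(m-2)}.
$$
Given the two states, the chain rule bounds the relative entropy between the outputs of one further sweep by $\frac12\|aW|\zeta|\|_2^2\le\frac12\|\zeta\|_2^2$. By Pinsker's inequality, $d_{TV}\le\frac12E\|\zeta\|_2$. ∎

### A.3 Proof of Theorem 2

The eigenvector just constructed proves sufficiency in (b).

For $z\in\mathcal K$ we have $z_i\ge aW_{ij}z_j$. By connectedness, $\max z\le C_0\min z$ on $\mathcal K$ for some $C_0$. Thus $\mathcal K_1=\{z\in\mathcal K:\max z=1\}$ is compact. Fix a multiple $N_0$ of $n$ with $N_0\theta>2n\log C_0$.

Consider a run of $N_0$ updates from $\mathcal K_1$ with total slack zero. By Lemma 1, it lowers $\sum_i\log z_i$ by $N_0\theta$. If some site were never updated, each coordinate would fall by a factor of at most $C_0^2$, contradicting the choice of $N_0$. So every site is updated.

By Lemma 1 and (6), an update at $i\in B$ divides $S_B$ by $\omega$ and leaves $z_i=S_B/(1+1/\beta)$. Fix $B$, and let $k_i$ be the number of updates in $B$ after the last update of $i\in B$. At the end of the run,
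$$
z_i=\frac{\omega^{k_i}S_B}{1+1/\beta}\quad(i\in B),\qquad\text{and so}\qquad\sum_{i\in B}\omega^{k_i}=\sum_{j=0}^{q-1}\omega^j.
$$
The $k_i$ are distinct nonnegative integers, so they are $0,\dots,q-1$. By connectedness, the numbers $h_i=-\log_\omega(z_i/z_1)$ are integers. On each block they are consecutive and increase in the order of the last updates. Their residues modulo $q$ give a $q$-cover.

If there is no $q$-cover, then no such run exists. Total slack is continuous on $\mathcal K_1$, and there are finitely many site sequences of length $N_0$. So every run of that length has total slack at least some $s_0>0$. By (9), $R(\sigma)\le\theta-s_0/N_0$ for every $\sigma$, proving (a).

Finally, suppose a scan has rate $\theta$. The same compactness argument, applied to $N_0/n$ sweeps of this scan, yields a run with zero slack. The resulting integers $h_i$ are those required in (b). ∎

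## Appendix B: The linear recursion with incidence neighborhoods

From now on, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.** *Let $a$ lie in a fixed compact subinterval of $(0,1)$, and let $\theta=\theta_q(a)$. There are $c,C$, depending only on that interval, such that every scan with defect $\Delta$ satisfies*
$$
e^{-(\theta-c\Delta^2)m}\le\bar z(mn)\le\max_ez_e(mn)\le Ce^{-(\theta-C\Delta)m},\qquad m\ge1.
$$

*Proof of the upper bound.* Label the vertices so that $\Gamma$ averages at most $\Delta$ over the triples containing vertex $1$. Put $o_1=0$, $o_u=L(1,u)$ for $u\ne1$, and
$$
d(u,v)=|L(u,v)+o_u-o_v|\le3.
$$
This equals $\Gamma(1,u,v)$, or zero if $1\in\{u,v\}$. Let $d_u$ be the average of $d(u,v)$ over $v\neq u$. Then the $d_u$ average at most $\Delta$.

For $\vartheta\in[0,\theta]$ and a constant $K$ to be chosen, define
$$
E_u(e,m)=e^{-\vartheta(m+r_u(e)/q+o_u)},\qquad K_u=1+Kd_u,\qquad y_e(m)=\sum_{u\in e}K_uE_u(e,m).
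$$
We show that writing $y_e(m)$ at $e$ in sweep $m$ gives a supersolution of (2). Since $E_w(uw,m)\le e^{\vartheta d(u,w)}E_u(uw,m)$,
$$
y_{uw}(m)\le E_u(uw,m)\{K_u+1+Cd(u,w)+CKd_w\}.
$$
When $e\ni u$ is updated in sweep $m$, the latest values of $E_u$ on the other edges at $u$ are $E_u(e,m)e^{\vartheta j/q}$, $j=1,\dots,q-1$. The latest values of $y$ on those edges therefore average at most
$$
E_u(e,m)F_q(\vartheta)\{K_u+1+C_1d_u+C_1K\Delta\},
$$
where $C_1$ does not depend on $K$. Take $K=C_1$. The expression in braces is then at most $2K_u(1+C_1^2\Delta)$. Averaging over the two ends of $e$ gives
$$
a(Wy)_e\le aF_q(\vartheta)(1+C_1^2\Delta)\,y_e(m).
$$
Because $(\log F_q)'\ge1/2$, the right side is at most $y_e(m)$ for $\vartheta=\theta-2C_1^2\Delta$. Also $y_e(0)\ge c$ and $y_e(m)\le Ce^{-\vartheta m}$, so the bound follows by comparison. If this value of $\vartheta$ is negative, the bound follows from $z\le1$.

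*Proof of the lower bound.* Write $S_u$ for the block sum at $u$. For an update of $e=uv$, let $\lambda_u/q\ge0$ be the decrease in $\log S_u$. Let $\mu_e=|\log(S_u/S_v)|$ just after the update. We claim that
$$
(\theta-\lambda_u)_++(\theta-\lambda_v)_++\min(1,\mu_e)\le C\sqrt s. \tag{10}
$$
The left side is bounded, so we may assume that $s$ is small. The quantities $\beta q$, $\gamma/q$ and $\theta$ are bounded above and away from zero. The second derivative of $g$ in $\log x$ is $\gamma\beta x/(1+\beta x)^2$, which is at least $c$ for $|\log x-\theta|\le1$. By (7) and convexity, $|\log x-\theta|\le C\sqrt s$. In particular $x-1\ge c$, and so
$$
\gamma\psi_x''(\rho)\ge\frac{2\gamma\beta(x-1)}{(\beta x+2)^3}\ge c\qquad(0\le\rho\le2).
$$
Write $\rho_u=1+\xi$ and $\rho_v=1-\xi$. The second term of (7) now gives $|\xi|\le C\sqrt s$. We have
$$
\lambda_u=q\psi_x(1+\xi),\qquad\lambda_v=q\psi_x(1-\xi),\qquad\mu_e=\Big|\log\frac{\beta+1+\xi}{\beta+1-\xi}\Big|.
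$$
At $(x,\rho)=(e^\theta,1)$, the function $q\psi_x(\rho)$ equals $\theta$, and its first derivatives are bounded nearby, uniformly in $q$. This proves (10).

Let $\bar s$ be the mean slack over $N=mn$ updates. Summed over these updates and both endpoints, the $\lambda$'s total $-q\sum_u\log(S_u(N)/q)$. By (8), this is at most $2\theta N$. So the mean of $|\lambda-\theta|$ is at most twice the mean of $(\theta-\lambda)_+$. By (10) and the Cauchy–Schwarz inequality, there is a sweep over which
$$
|\lambda_u-\theta|+|\lambda_v-\theta|+\min(1,\mu_e)
$$
averages at most $C\sqrt{\bar s}$.

Let $A_u$ be the value of $\log S_u$ at the start of that sweep, and let $\nu_u$ be the average of $|\lambda_u-\theta|$ over its $q$ updates at $u$. Just after $e\ni u$ is updated, $\log S_u$ is within $\nu_u$ of $A_u-\theta r_u(e)/q$. Hence
$$
|\theta L(u,v)-(A_u-A_v)|\le\mu_{uv}+\nu_u+\nu_v.
$$
Around a triple, the $A$'s cancel. Since $\Gamma\le3$, it follows that $\Gamma$ is at most $C$ times the sum of $\min(1,\mu)$ over the three edges and $\nu$ over the three vertices. Averaging gives $\Delta\le C\sqrt{\bar s}$, and (9) completes the proof. ∎

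## Appendix C: Proof of Theorem 3

Put $\ell=\log V$ and $\delta=1/\ell$, and take $V$ large. All runs below have at most $V^3$ updates. "With high probability" (w.h.p.) means with probability $1-O(V^{-5})$, uniformly over deterministic schedules.

We drive all chains with the same independent uniform variables $U_t$. Update $t$ sets its edge to $\mathbf 1\{U_t\le P_t\}$, where the *threshold* $P_t$ is the conditional probability (5). A chain may be *tilted*, meaning that $b$ is replaced by $b+\tau$ with $|\tau|\le1/V$. The coupling is monotone in the state and in the tilt. We write $|y|$ for the number of edges of $y$.

### C.1 Burn-in

**Lemma 3.** *There is $k_0=O(\log\ell)$ such that the following hold w.h.p., simultaneously for all initial states and tilts.*

*(i) Under a scan, all thresholds in sweep $k_0$ are within $\delta$ of $\kappa$.*

*(ii) Under any schedule, if the latest thresholds of all edges lie in $I=[\kappa-2\delta,\kappa+2\delta]$, then so do all later thresholds.*

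*Proof.* By (S), the ratio $(\varphi(p)-\kappa)/(p-\kappa)$ extends continuously to $[0,1]$, with values in $[0,1)$. Let $\alpha_0$ be its maximum, and fix $\alpha\in(\alpha_0,1)$.

Let $G^p(t)$ consist of the edges whose latest uniform variable is at most $p$, where $p$ is truncated to $[0,1]$. Edges not yet updated are given fictitious uniform variables. For each $t$, this is an Erdős–Rényi graph. By Hoeffding's inequality, w.h.p. $(WG^p)_e$ and $(TG^p)_e$ are within $V^{-1/3}$ of $p$ and $p^2$. This holds for all edges, all times, and the $O(\log\ell)$ values of $p$ used below.

Suppose that $d\ge\delta$ and that the current graph lies between $G^{\kappa-d}$ and $G^{\kappa+d}$. By monotonicity, the next threshold is within $\alpha_0d+O(V^{-1/3})\le\alpha d$ of $\kappa$. Taking $d=2\delta$ proves (ii). Starting from $d=1$, induction shows that the thresholds in sweep $k$ are within $\max(\alpha^k,\delta)$ of $\kappa$. This proves (i). ∎

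### C.2 Comparison with the linear recursion

Consider two processes $X,Y$ that first make a *preliminary sweep*. In it, their thresholds $P_t^X\ge P_t^Y$ may be any functions of the past that w.h.p. all lie in $I$. They then make Gibbs updates along a schedule $\sigma$, with tilts $\tau_X\ge\tau_Y$. Let $\varepsilon_t=P^X_t-P^Y_t$, $D_e=X_e-Y_e$ and $D_u=\sum_{e\ni u}D_e$. Let $z^\pm$ solve (2) along $\sigma$, with parameters $a_\pm=a\pm C_2\delta$.

**Lemma 4.** *For a suitable constant $C_2$, w.h.p. at every time $t\ge0$ of $\sigma$,*
$$
\max_uD_u\le C\big(V\max_ez_e^+(t)+\ell^2\big). \tag{11}
$$
*If w.h.p. $\varepsilon_t\ge\delta$ throughout the preliminary sweep, then w.h.p. also*
$$
|X|-|Y|\ge\tfrac12\delta n\bar z^-(t)-CV\ell^2. \tag{12}
$$

*Proof.* By Lemma 3, we may work on the event that all thresholds lie in $I$. Let $z_t^\pm$ be the value written by the recursion at update $t$, taken to be $1$ in the preliminary sweep. Define the nonrandom numbers
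$$
x_t^+=4\delta z_t^++C_3\ell^2/V,\qquad x_t^-=(\delta z_t^--C_3\ell^2/V)_+,
$$
and the indicators
$$
J_t^\pm=\mathbf 1\{U_t\in(P_t^Y,P_t^Y+x_t^\pm]\bmod1\},\qquad H_t^\pm=\mathbf 1\{U_t\le\kappa\pm2\delta\}.
$$
Given the past, each indicator is Bernoulli with a nonrandom parameter. Therefore any fixed collection containing at most one indicator from each time is independent.

We use Bernstein's inequality in the following form. A sum $Z$ of independent variables in $[0,C]$ satisfies
$$
|Z-EZ|\le\delta EZ+C\ell^2 \tag{13}
$$
with probability at least $1-V^{-10}$. It will be applied to $O(V^4)$ sums.

We prove by induction that $\varepsilon_t\le x_t^+$ and, under the extra hypothesis, that $\varepsilon_t\ge x_t^-$. Both hold in the preliminary sweep. An edge used as a subscript on $x$, $J$ or $H$ refers to the latest update of that edge.

Suppose $e=uv$ is updated at time $t$. For a neighbor $f$ of $e$, let $f^*$ be the third edge of their triangle. We have $H_f^-\le Y_f\le X_f\le H_f^+$ and
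$$
D_fY_{f^*}+D_{f^*}Y_f\le X_fX_{f^*}-Y_fY_{f^*}\le D_fX_{f^*}+D_{f^*}X_f.
$$
The logistic function has derivative $\kappa(1-\kappa)+O(\delta)$ wherever its value lies in $I$. Thus (5) gives
$$
\varepsilon_t\le\frac{\kappa(1-\kappa)+C\delta}{V-2}\sum_{f\sim e}D_f\Big(\frac{\eta_1}2+\eta_2H^+_{f^*}\Big)+\tau_X-\tau_Y, \tag{14}
$$
$$
\varepsilon_t\ge\frac{\kappa(1-\kappa)-C\delta}{V-2}\sum_{f\sim e}D_f\Big(\frac{\eta_1}2+\eta_2H^-_{f^*}\Big). \tag{15}
$$
By the induction hypothesis, we may replace $D_f$ with $J_f^+$ in (14) and with $J_f^-$ in (15).

Split each resulting sum according to whether $f$ contains $u$ or $v$. Within each half, all the edges $f,f^*$ are distinct, so the indicators are independent. Applying (13), we obtain for large $C_2$
$$
\varepsilon_t\le a_+(Wx^+)_e+C\ell^2/V,\qquad\varepsilon_t\ge a_-(Wx^-)_e-C\ell^2/V,
$$
where $C$ does not depend on $C_3$. Choose $C_3$ with $(1-a_+)C_3\ge C$. Then (2) and $\varepsilon_t\ge0$ close the induction.

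Finally, apply (13) to $\sum_{f\ni u}J_f^+$ to get (11), and to $\sum_fJ_f^-$ to get (12). ∎

On bounded sets, $F_q(x)=(e^x-1)/x+O(1/q)$. Together with $(\log F_q)'\ge1/2$, this gives
$$
\theta_q(a_\pm)=\theta_*+O(\delta). \tag{16}
$$

### C.3 Proof of part (c)

Run untilted chains $X$ and $Y$ from the complete and empty graphs, and use sweep $k_0$ as the preliminary sweep. For a large constant $C$, put $m_1=\lceil(\theta_*^{-1}+C\Delta)\ell\rceil$. Then $\max_ez_e^+(m_1n)=O(1/V)$. For $\Delta$ below a small constant, this follows from Lemma 2 and (16). For larger $\Delta$, it follows from the trivial bound $z_e^+(mn)\le a_+^m$. By (11), w.h.p.
$$
\max_uD_u\le C\ell^2\quad\text{from the end of sweep }k_0+m_1\text{ onward}. \tag{17}
$$

We next reduce the expected number of disagreements. Let $k^*=k_0+m_1+k_1$, with $k_1=O(\log\ell)$ to be chosen. Let $\Lambda_k$ be the expected number of updates in sweeps $k,\dots,k^*$ that leave their edge in disagreement. Equivalently, $\Lambda_k=E\sum_t\varepsilon_t$, summed over those sweeps.

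For $k>k_0$, sum (14) over sweeps $k,\dots,k^*$. A disagreement written at $f$ is read once by each neighbor of $f$ before $f$ is updated again. The edges $f^*$ in these $2(V-2)$ readings are distinct. By (13), w.h.p. the total coefficient of each such disagreement is at most $a+O(\delta)$. All the disagreements read were written in sweeps $k-1,\dots,k^*$. Taking expectations, and allowing for the exceptional event, gives
$$
\Lambda_k\le\tfrac12(1+a)\Lambda_{k-1}+1.
$$
By (17), $\Lambda_{k_0+m_1}\le CV\ell^3$. So $k_1$ can be chosen to make $\Lambda_{k^*}\le CV\ell^{-4}$. Using (17) again, at the end of sweep $k^*$,
$$
E\sum_uD_u^2\le CV\ell^{-2}.
$$

A chain started at any graph and a stationary chain both lie between $Y$ and $X$. Given their states after sweep $k^*$, compare the laws of one further sweep by the chain rule for relative entropy. When the already updated edges have equal values, the two logits at $uv$ differ by at most $C(D_u+D_v)/V$. The relative entropy of two Bernoulli laws is at most one eighth of the squared difference of their logits. The total is therefore at most
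$$
C\sum_{uv}\frac{(D_u+D_v)^2}{V^2}\le\frac CV\sum_uD_u^2.
$$
By Pinsker's and Jensen's inequalities, $d_{TV}\le C/\ell$ after $k^*+1$ sweeps. Further updates cannot increase this distance. ∎

### C.4 Proof of parts (a) and (b)

We first show that the stationary edge count is concentrated. Let $M(\tau)$ be its mean under tilt $\tau$, which is increasing in $\tau$. Under any fixed scan, run $X$ from the complete graph with tilt $1/V$ and $Y$ from the empty graph with tilt $-1/V$. These chains enclose the stationary chains with the same tilts, and the proof of (17) applies to them. Hence $M(1/V)-M(-1/V)\le CV\ell^2$. For $\tau=\pm1/V$,
$$
\log E_\pi e^{\tau(|y|-M(0))}=\int_0^\tau\{M(\tau')-M(0)\}\,d\tau'\le C\ell^2.
$$
By Markov's inequality,
$$
\pi\big(\big||y|-M(0)\big|\ge V\ell^3\big)\le2e^{C\ell^2-\ell^3}\to0. \tag{18}
$$

Now fix a deterministic schedule $\sigma$ and a number $N$ of updates as in (a), or a scan and $N=mn$ as in (b). With suitable constants in the statement of the theorem,
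$$
\bar z^-(N)\ge\ell^5/V. \tag{19}
$$
In case (a), this follows from (9) and (16). In case (b), it follows from the lower bound of Lemma 2 and (16).

Start $Y$ from $\pi$, run $k_0$ sweeps of any scan, and then follow $\sigma$. This chain always has law $\pi$. Construct $X$ by using the thresholds $\min(1,P_t^Y+\delta)$ in sweep $k_0$, followed by Gibbs updates along $\sigma$. By Lemma 3(i), sweep $k_0$ satisfies all the hypotheses of Lemma 4 on the preliminary sweep. By (12) and (19), after $N$ updates of $\sigma$, w.h.p.
$$
|X|-|Y|\ge cV\ell^4\ge3V\ell^3.
$$

The sampler started from the complete graph at the beginning of $\sigma$ dominates $X$. By (18), its edge count exceeds $M(0)+2V\ell^3$ with probability $1-o(1)$, while $\pi$ gives this event probability $o(1)$. Hence $d_{TV}\to1$. Neither the event nor the error bounds depend on $\sigma$, so the conclusion of (a) also holds for random schedules. ∎
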